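# Exact Rates and Calibrated Credible Regions in Bayesian Inverse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Sandholtz and Yousefi (2026) proved that the posterior in Bayesian inverse optimization is consistent, and found by simulation that their credible regions have close to nominal coverage. We determine the exact order of the contraction rate and prove that coverage converges to the nominal level in three settings. For linear and integer programs with noisy decisions and an arbitrary covariate law, the rate is $1/N$ at almost every parameter satisfying a linear identification condition. For arbitrary compact feasible regions with smoothly distributed cost contexts, the rate is given by a modulus of continuity of the solution map, and every exponent strictly between $1/2$ and $1$ occurs. For von Mises–Fisher noise in the objective, the rate is $N^{-1/2}$ and no covariate variation is needed. We also show that the hypotheses of the consistency theorem alone imply neither a rate nor a coverage guarantee.

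**Key words:** inverse optimization, posterior contraction, frequentist coverage, nonregular models

## 1. Introduction

Inverse optimization (IO) recovers an objective function from the decisions it produces. Chan, Sandholtz and Yousefi (2026), henceforth CSY, place a prior on the cost direction and summarize the posterior by an ellipsoidal credible region. Their main theorem states that the posterior concentrates at the true direction. It does not say how fast, or how often the region contains the truth.

This paper answers both questions. The usual route, the Bernstein–von Mises theorem, is unavailable for linear programs with noisy decisions, because the likelihood is a step function. We show instead that the model is asymptotically invariant under small shifts of the parameter. This is enough for calibration, and the limiting posterior never has to be identified.

The contributions are the following.

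1. For polyhedral problems with noisy decisions, we prove contraction at rate $1/N$ and asymptotically exact coverage at almost every parameter satisfying a linear form of CSY's covariate condition. That condition is necessary for the rate. Neither the covariate law nor the noise density needs any smoothness.

2. When the cost context has a smooth density, we find the rate and prove exact coverage for every compact feasible region, uniformly in the parameter. For example, the $\ell_4$ ball gives the rate $N^{-3/5}$.

3. Under von Mises–Fisher (vMF) objective noise, we remove the covariate condition. A single fixed polytope suffices for the rate $N^{-1/2}$ and exact coverage.

4. We construct a linear program satisfying all of CSY's hypotheses for which, at almost every parameter, contraction is arbitrarily slow and coverage has limit inferior zero. Additional hypotheses are therefore unavoidable.

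## 2. Literature Review

Aswani et al. (2018) established consistency of loss-based IO estimators. Birge et al. (2022) gave Bayesian concentration guarantees for a revealed-preference model with vMF utilities. Fatemi et al. (2026) proved tight bounds of order $1/N$ on the probability of predicting a wrong action from noiseless data. These papers do not establish frequentist coverage of credible regions. The closest work is CSY, whose model and region we adopt.

Posterior limits in nonregular models were developed by Ibragimov and Has'minskii (1981) and Ghosal et al. (1995). Chernozhukov and Hong (2004) and Yu (2012) justified posterior intervals in boundary and threshold models by deriving Poisson-type limits. Kang et al. (2022) derived such a limit for change-plane regression, and Ohnishi and Li (2026) studied a smoothed posterior for that model. Those analyses impose density conditions at the discontinuity. Our polyhedral result needs none, and our result for general regions needs no description of the singularities of the solution map.

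Three classical ideas enter the proofs. The testing argument is due to Le Cam (1973a). The principle that invariance calibrates credible sets goes back to Stein (1965) and Hora and Buehler (1966). Le Cam (1973b) showed that limit experiments, when they exist, are typically shift invariant at almost every parameter. Our main work is to derive the required growth and invariance from the structure of the forward problem.

## 3. Model and Statistical Background

### 3.1. Forward Problem and Error Processes

Let $\Theta=\mathcal S^{h-1}$ and $d=h-1\ge1$. A covariate $u=(\mathcal X,M)$ consists of a nonempty compact set $\mathcal X$, contained in a fixed ball of $\mathbb R^n$, and a matrix $M\in\mathbb R^{n\times h}$. Let $x(\mathcal X,z)$ be the lexicographically smallest minimizer of $z^\top x$ over $\mathcal X$, and set
$$x^\star(u,\theta)=x(\mathcal X,M\theta).$$
An objective that is linear in $\theta$ and convex in $x$ for every $\theta\in\mathcal S^{h-1}$ is affine in $x$, so it has this form. We do not require $\mathcal X$ to be convex.

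The data are $N$ independent pairs $(u^i,y^i)$ with $u^i\sim\mathbb P_{\mathcal U}$, generated by one of two processes.

- Under *decision-space error*, $y$ has a known density $\nu(\cdot\mid x^\star(u,\theta))$.
- Under *objective-space error*, $y=x^\star(u,\tilde\theta)$. Here $\tilde\theta$ is independent of $u$ and has the vMF density $p(z\mid\theta)\propto e^{\kappa\theta^\top z}$, with known $\kappa>0$.

Write $P_\theta$ for the law of one pair, $p_\theta$ for its density, and $\theta^*$ for the true parameter. Put
$$\mathcal U(\theta)=\{u:x^\star(u,\theta)\ne x^\star(u,\theta^*)\}.$$
CSY's Theorem 1 gives almost sure posterior consistency under four assumptions:

- (A1) $\mathbb P_{\mathcal U}(\mathcal U(\theta))>0$ for $\theta\neq\theta^*$.
- (A2) Distinct decisions give distinct laws $\nu(\cdot\mid x)$.
- (A3) The solution map is almost surely continuous at $\theta^*$, $\nu$ is continuous in $x$, and the Kullback–Leibler divergences near $\theta^*$ have an integrable bound.
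- (A4) The prior charges every neighborhood of $\theta^*$.

### 3.2. Posterior and Credible Region

The prior $\pi$ has a continuous positive density on $\Theta$, and $\Pi_N$ denotes the posterior. Let $\hat\theta$ be the normalized posterior mean, chosen arbitrarily if the mean is zero. Let $\bar\eta$ and $\Sigma$ be the posterior mean and covariance of the Riemannian logarithm $\log_{\hat\theta}\theta$. With $\Sigma$ inverted on the tangent space, define
$$Q_N(\theta)=(\log_{\hat\theta}\theta-\bar\eta)^\top\Sigma^{-1}(\log_{\hat\theta}\theta-\bar\eta),\qquad \alpha_{\rm RMS}=\sqrt{\operatorname{tr}\Sigma/d}.$$
The region $C_{1-\alpha}$ is the set where $Q_N$ is at most its posterior $(1-\alpha)$-quantile. This is CSY's region, computed from the exact posterior.

Define the rank $U_N(\theta)=\Pi_N\{\theta':Q_N(\theta')\le Q_N(\theta)\}$. Since $\Pi_N$ has a density, $U_N$ is uniform on $[0,1]$ under $\Pi_N$, and
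$$\{U_N<1-\alpha\}\subseteq C_{1-\alpha}\subseteq\{U_N\le1-\alpha\}.\tag{1}$$

### 3.3. Hellinger Distances and Transforms

The Hellinger distance is given by $H^2(\theta,\theta')=1-\int\sqrt{p_\theta p_{\theta'}}$. Total variation satisfies $\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le\sqrt{2N}\,H(\theta,\theta')$. We use two standard facts.

**(F1)** If two laws are at Hellinger distance at least $\delta$, there is a test between the Hellinger balls of radius $\delta/4$ around them whose errors from $N$ observations are at most $e^{-c_0N\delta^2}$. The constant $c_0>0$ is universal (Ghosal and van der Vaart 2017, Appendix D).

**(F2)** The *standard measure* $S$ of densities $p_1,\dots,p_k$ is the image of the measure with density $\sum_jp_j$ under the map $(p_j/\sum_lp_l)_{j\le k}$. It is determined by the transforms
$$\int\prod_jz_j^{\beta_j}\,dS=\int\prod_jp_j^{\beta_j},$$
where $\beta$ ranges over the simplex and factors with $\beta_j=0$ are omitted (Torgersen 1991; Le Cam and Yang 2000, Chapter 3). Rational $\beta$ suffice, by continuity on each open face.

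Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. The ball of radius $R$ about the origin is $B_R$.

## 4. Contraction and Coverage under Local Homogeneity

Let $\vartheta$ be a smooth chart of $\Theta$ near $\theta^*$, with $\vartheta(0)=\theta^*$. Write
$$A_\beta(t_1,\dots,t_k)=\int\prod_jp_{\vartheta(t_j)}^{\beta_j}.$$

**Definition 1 (Local homogeneity).** Let $\omega$ be a positive nondecreasing function on an interval $(0,r_0]$. The model is *locally homogeneous* at $\theta^*$ with gauge $\omega$ if the following hold in some chart.

- **(H1) (Separation)** The family $\{P_\theta\}$ is totally bounded for $H$, and $\inf_{\|\theta-\theta^*\|\ge\epsilon}H(\theta,\theta^*)>0$ for each $\epsilon>0$.
- **(H2) (Growth)** For small $t\neq0$, $H^2(\vartheta(t),\theta^*)\asymp\omega(\|t\|)$. For $\lambda\ge1$ and small $\lambda r$,
$$c\lambda\,\omega(r)\le\omega(\lambda r)\le C\lambda^2\omega(r).$$
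- **(H3) (Shift invariance)** For every $k$ and all positive rational weights $\beta$ summing to one, as $r\to0$,
$$\sup_{s,t_1,\dots,t_k\in B_r}|A_\beta(t_1+s,\dots,t_k+s)-A_\beta(t_1,\dots,t_k)|=o(\omega(r)).$$

Set $\omega(0)=0$ and $r_N=\inf\{r:N\omega(r)\ge1\}$. By (H2), $cr^2\le\omega(r)\le Cr$ and $N\omega(r_N)\asymp1$. Hence $c/N\le r_N\le C/\sqrt N$. Taking $k=2$ in (H3) gives, uniformly in $t,t'\in B_r$,
$$H^2(\vartheta(t),\vartheta(t'))\le C\omega(\|t-t'\|)+o(\omega(r)).\tag{2}$$

**Lemma 1 (Tests).** *Assume local homogeneity. For all large $N$ and all $R\ge1$, there is a test $\phi\in\{0,1\}$ such that*
$$\begin{aligned}P_\theta^N(\phi=1)&\le Ce^{-cR}&&\text{if }\|\theta-\theta^*\|\le cRr_N,\\ P_\theta^N(\phi=0)&\le e^{-c\|\theta-\theta^*\|/r_N}&&\text{if }\|\theta-\theta^*\|\ge Rr_N.\end{aligned}$$

*Proof.* We may assume $Rr_N\le2$. Consider a shell $\rho\le\|\theta-\theta^*\|<2\rho$, where $\rho=2^jRr_N\le\rho_0$. On it, $H^2(\theta,\theta^*)\ge\delta^2:=c\,\omega(\rho)$.

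Split the shell into $O(\eta^{-d})$ cells of diameter at most $\eta\rho$. By (2) and (H2), we can fix $\eta$ and $\rho_0$ so small that every cell, and the ball of radius $\eta\rho$ about $\theta^*$, has Hellinger diameter at most $\delta/4$. Fact (F1) tests this ball against each cell with errors at most $e^{-cN\omega(\rho)}\le e^{-c2^jR}$.

By (H1) and (F1), finitely many further tests separate a fixed small neighborhood of $\theta^*$ from $\{\|\theta-\theta^*\|\ge\rho_0\}$, with errors at most $e^{-cN}\le e^{-c/r_N}$. Let $\phi$ be the maximum of all these tests, and sum their errors of the first kind. ∎

The next lemma is deterministic. For a probability density $f$ on $\mathbb R^d$ with mean $m$ and covariance $V$, put
$$Q_f(\tau)=(\tau-m)^\top V^{-1}(\tau-m),\qquad U(f)=\int f(\tau)\,\mathbf 1\{Q_f(\tau)\le Q_f(0)\}\,d\tau.$$

**Lemma 2 (Stability of the region).** *Let $\rho_N\to0$ and $\theta_N=\vartheta(\rho_Ns)$ for a fixed $s$. Let $\Pi_N$ be distributions with densities on $\Theta$. Suppose that the density of $\tau=\vartheta^{-1}(\theta)/\rho_N-s$ converges in $L^1_{\rm loc}$ to a probability density $f$, and that $\int(\|\theta-\theta_N\|/\rho_N)^4\,d\Pi_N$ is bounded. Then $U_N(\theta_N)\to U(f)$, and $\alpha_{\rm RMS}/\rho_N$ has a finite positive limit.*

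*Proof.* The moment bound gives $\|\hat\theta-\theta_N\|=O(\rho_N)$. Put
$$Y_N=(\log_{\hat\theta}\theta-\log_{\hat\theta}\theta_N)/\rho_N,\qquad J=D\vartheta(0).$$
The logarithm is smooth near the diagonal, so $Y_N\to J\tau$ uniformly for bounded $\tau$. On the whole sphere, $\|Y_N\|\le C(1+\|\theta-\theta_N\|/\rho_N)$.

By uniform integrability, the mean and covariance of $Y_N$ converge to $Jm$ and $JVJ^\top$. This proves the second claim. All these covariances have rank $d$, so their pseudoinverses converge, and $Q_N\to Q_f$ locally uniformly in $\tau$. The level sets of $Q_f$ are Lebesgue null, which gives the first claim. ∎

**Proposition 1 (Rate and coverage).** *Assume local homogeneity at $\theta^*$. Under $P_{\theta^*}^N$, the following hold.*

*(i) For all large $N$ and all $R>0$,*
$$\mathbb E\,\Pi_N(\|\theta-\theta^*\|\ge Rr_N)\le Ce^{-cR}.$$

*(ii) Both $\alpha_{\rm RMS}/r_N$ and its reciprocal are bounded in probability. Moreover, for large $N$, every estimator has error at least $cr_N$ with probability at least $1/4$ at some parameter within distance $Cr_N$ of $\theta^*$.*

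*(iii) For every $\alpha\in(0,1)$, $\ \mathbb P(\theta^*\in C_{1-\alpha})\to1-\alpha$.*

*Proof.* **Step 1: Contraction.** Let $R\ge1$ and $\epsilon\le 1$. Put $G=\{\|\theta-\theta^*\|\ge Rr_N\}$ and $B=\{\|\theta-\theta^*\|\le\epsilon r_N\}$. Let $\bar P$ be the mixture of the $P_\theta^N$ under the prior conditioned on $B$. By (H2), $\mathrm{TV}(\bar P,P_{\theta^*}^N)\le C\sqrt\epsilon$. Bayes' formula and Lemma 1 give
$$\mathbb E_{\bar P}[(1-\phi)\Pi_N(G)]\le\frac1{\pi(B)}\int_GP_\theta^N(\phi=0)\,\pi(d\theta)\le C\epsilon^{-d}e^{-cR}.$$
Hence $\mathbb E\,\Pi_N(G)\le C(e^{-cR}+\sqrt\epsilon+\epsilon^{-d}e^{-cR})$. The choice $\epsilon=e^{-cR/(2d)}$ proves (i).

For a small fixed $\epsilon$, the sample laws at $\theta^*$ and $\vartheta(\epsilon r_Ne_1)$ are within total variation $1/2$. The two-point testing bound then gives the assertion about estimators in (ii).

**Step 2: Tightness.** Let $P_{N,\tau}$ and $p_{N,\tau}$ be the law and density of the sample at $\vartheta(r_N\tau)$. Let $w_N(\tau)$ be the prior density in the chart at $r_N\tau$, divided by its value at $0$, and set $w_N=0$ outside the chart. Then $w_N\to1$ locally uniformly. Fix $s\in\mathbb R^d$, and under $P_{N,s}$ define
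$$L_N^s(\tau)=w_N(s+\tau)\frac{p_{N,s+\tau}}{p_{N,s}},\qquad T_N^s=r_N^{-d}\int\Big(1+\frac{\|\theta-\theta^*\|}{r_N}\Big)^4\frac{p_\theta^{\otimes N}}{p_{N,s}}\,\pi(d\theta).$$
For large $R$, Lemma 1 gives $P_{N,s}(\phi=1)\le Ce^{-cR}$ and $\mathbb E_{N,s}[(1-\phi)T_N^s]\le CR^{d+4}$. Thus $T_N^s$ is tight.

By (2), for $\eta\le1$ and uniformly over bounded $\tau,\tau'$ with $\|\tau-\tau'\|\le\eta$,
$$\mathbb E_{N,s}\frac{|p_{N,\tau}-p_{N,\tau'}|}{p_{N,s}}\le2\,\mathrm{TV}(P_{N,\tau},P_{N,\tau'})\le C\sqrt\eta+o(1).\tag{3}$$
Take a fixed cube and an $\eta$-net $\tau_1=0,\tau_2,\dots,\tau_k$ of it. By (3), $L_N^s$ is within $O(\sqrt\eta)+o(1)$, in expected $L^1$ distance on the cube, of a step function with values $p_{N,s+\tau_j}/p_{N,s}$. These values have mean at most one. Hence $L_N^s$ is tight in $L^1_{\rm loc}(\mathbb R^d)$.

Given any subsequence, pass to a further one along which $L_N^0$ converges in law to some $L$. It suffices to prove the remaining claims along this subsequence.

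**Step 3: The limit is the same for every $s$.** Let $S_N^s$ be the standard measure of $(p_{N,s+\tau_j})_{j\le k}$. Its transforms are $N$th powers of the $A_\beta$. Since $|a^N-b^N|\le N|a-b|$ on $[0,1]$, (H3) shows that the rational transforms of $S_N^s$ and $S_N^0$ differ by $o(N\omega(r_N))=o(1)$. By compactness of the simplex and (F2), $\int g\,d(S_N^s-S_N^0)\to0$ for every continuous $g$.

For bounded continuous $\Phi$,
$$\mathbb E_{N,s}\,\Phi\big((p_{N,s+\tau_j}/p_{N,s})_j\big)=\int z_1\Phi(z/z_1)\,dS_N^s,$$
and the integrand, set to zero at $z_1=0$, is continuous. So the laws of the step functions for $s$ and for $0$ merge. Letting $\eta\to0$ shows that $L_N^s$ converges in law to $L$ for every $s$.

**Step 4: The limit of the rank.** By (3), $\mathbb E\int_{B_\eta}|L-1|\le C\sqrt\eta\,|B_\eta|$. Thus $\mathbb P(\int L=0)\le C\sqrt\eta$ for every $\eta$, and $\int L>0$ almost surely. Tightness of $T_N^s$ gives $\int(1+\|\tau\|)^4L<\infty$ almost surely. Put $f=L/\int L$.

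Along further subsequences, use Skorokhod's representation to make $(L_N^s,T_N^s)$ converge almost surely, and generate the data conditionally on this pair. The unnormalized posterior mass outside $\|\tau\|\le R$ is at most $CT_N^s/R^4$ for large $R$. The hypotheses of Lemma 2 therefore hold almost surely. This proves the rest of (ii). It also shows that, under $P_{N,s}$,
$$U_N(\vartheta(r_Ns))\Rightarrow U(f),\qquad\Pi_N\big(\vartheta(r_NB_R)^c\big)\Rightarrow\int_{\|s+\tau\|>R}f(\tau)\,d\tau.\tag{4}$$

**Step 5: Averaging over shifts.** Let $\chi:[0,1]\to[0,1]$ be continuous, with integral $\bar\chi$. Let $B=\vartheta(r_NB_R)$. Since $U_N$ is uniform under $\Pi_N$,
$$\Big|\int_B(\chi(U_N)-\bar\chi)\,d\Pi_N\Big|=|\operatorname{Cov}_{\Pi_N}(\mathbf 1_B,\chi(U_N))|\le\Pi_N(B)\,\Pi_N(B^c).$$
Integrate against the prior predictive law of the data and apply Fubini's theorem:
$$\Big|\int_B\mathbb E_\theta[\chi(U_N(\theta))-\bar\chi]\,\pi(d\theta)\Big|\le\int_B\mathbb E_\theta\,\Pi_N(B^c)\,\pi(d\theta).$$
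Divide by $\pi(B)$ and let $N\to\infty$. By (4) and dominated convergence in $s$,
$$|\mathbb E\chi(U(f))-\bar\chi|\le\mathbb E\int f(\tau)\,\frac{|B_R\setminus(B_R-\tau)|}{|B_R|}\,d\tau.$$
The right side tends to zero as $R\to\infty$. Hence $U(f)$ is uniform, and (1) gives (iii). ∎

## 5. Rates and Coverage in Inverse Optimization

We now verify local homogeneity from properties of the forward problem. Write $D(x,x')$ for the squared Hellinger distance between $\nu(\cdot\mid x)$ and $\nu(\cdot\mid x')$.

**Theorem 1 (Exact rate and coverage).** *Conclusions (i)–(iii) of Proposition 1 hold in each of the following cases.*

**(a) (Polyhedral problems)** *Assume decision-space error and (A2), and that $\operatorname{conv}\mathcal X$ has at most $K$ vertices for a fixed $K$. The covariate law is otherwise arbitrary. There is a Lebesgue null subset of $\Theta$ such that the conclusions hold, with $r_N\asymp1/N$, at every $\theta^*$ outside it for which*
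$$\inf_{\theta\ne\theta^*}\frac{\mathbb P_{\mathcal U}(\mathcal U(\theta))}{\|\theta-\theta^*\|}>0.\tag{5}$$

**(b) (General feasible regions)** *Assume decision-space error with $D(x,x')\asymp\|x-x'\|^2$ on bounded sets, and that $\mathcal X$ is not almost surely a singleton. Suppose that, given $\mathcal X$, the matrix $M$ has a positive $C^1$ density $\varrho$ satisfying*
$$\varrho(M)\le Ce^{-c\|M\|},\qquad\|\nabla\log\varrho(M)\|\le C(1+\|M\|),$$
*with nonrandom constants. The conclusions hold at every $\theta^*$, with $r_N$ determined by*
$$\omega(r)=\sup_{\|w\|\le r}\mathbb E\int_{B_1}\|x(\mathcal X,z+w)-x(\mathcal X,z)\|^2\,dz.\tag{6}$$

**(c) (Objective-space error)** *Assume that, for each $v\ne0$, the function $x\mapsto(Mv)^\top x$ is nonconstant on $\mathcal X$ with positive probability. The conclusions hold at every $\theta^*$, with $r_N\asymp N^{-1/2}$.*

*In cases (b) and (c), conclusions (i) and (iii) are uniform in $\theta^*$.*

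*Proof of (a).* List the vertices $v_1,\dots,v_K$ in lexicographic order, with repetitions if necessary. The decision is determined by the signs of the numbers $(M\theta)^\top(v_i-v_j)$.

*Separation.* As $\theta$ varies, the sets of covariates on which one of these numbers is positive form a VC class. Such a class is totally bounded in $L^1(\mathbb P_{\mathcal U})$ (van der Vaart and Wellner 1996, Section 2.6). The distance $\mathrm{TV}(P_\theta,P_{\theta'})$ is at most the probability that the two decisions differ, so $\{P_\theta\}$ is totally bounded.

Let $D_{\min}(u)$ be the least value of $D$ over pairs of distinct vertices, or $1$ if there is only one vertex. It is positive by (A2). For each $\eta>0$,
$$H^2(\theta,\theta^*)\ge\eta\,[\mathbb P_{\mathcal U}(\mathcal U(\theta))-\mathbb P_{\mathcal U}(D_{\min}<\eta)].$$
Together with (5), this proves (H1).

*The null set.* Cover $\Theta$ by finitely many charts $\theta(t)=(\theta_0+t)/\|\theta_0+t\|$, with $t\in\theta_0^\perp\cong\mathbb R^d$, and fix one. The signs above are those of affine functions of $t$. Let $\mathcal H(u)$ be the set of distinct hyperplanes on which the nonconstant ones vanish. It has at most $K^2$ elements, and the decision is constant on each open cell of this arrangement.

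At a point lying on exactly one hyperplane, choose a unit normal $a$ measurably. Let $x^+$ and $x^-$ be the decisions on its two sides. Attach the mark $\zeta=(a,\iota,(e_\gamma)_{\gamma\in\mathbb Q\cap[0,1]})$, where
$$\iota=\mathbf 1\{x^+\ne x^-\},\qquad e_\gamma=1-\int\nu(\cdot\mid x^+)^\gamma\,\nu(\cdot\mid x^-)^{1-\gamma},\qquad e_0=e_1=0.$$
The marks lie in a compact metrizable product space $\mathcal Z$.

Let $\mu(dt,d\zeta)$ be the expectation of surface measure on the hyperplanes of $\mathcal H(u)$, recorded with these marks. It is locally finite. Write its part that is absolutely continuous in $t$ as $\Lambda_t(d\zeta)\,dt$.

Let $\mu^\eta$ be the part of the $t$-marginal contributed by points within distance $\eta$ of a second hyperplane of $\mathcal H(u)$. Distinct hyperplanes meet in a set of surface measure zero. Hence $\mu^\eta\downarrow0$ on compact sets as $\eta\downarrow0$, and the densities of the absolutely continuous parts decrease to zero almost everywhere.

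Apply the differentiation theorem for Radon measures (Evans and Gariepy 1992, Sections 1.6–1.7) to the measures $\mu^{1/l}$, and to $\mu$ integrated against a countable dense subset of $C(\mathcal Z)$. At almost every $t_0$, with $\Lambda=\Lambda_{t_0}$, we obtain three properties.

1. Let $\mu_r$ be $r^{-d}$ times the image of $\mu$ under $t\mapsto\tau=(t-t_0)/r$. Then $\mu_r\to d\tau\otimes\Lambda$ vaguely as $r\to0$.
2. $\lim_{\eta\to0}\limsup_{r\to0}r^{-d}\mu^\eta(t_0+B_r)=0$.
3. $\Lambda(\iota=1,\ e_{1/2}=0)=0$, because (A2) excludes such marks.

Let $\theta^*=\theta(t_0)$ for such a point, and use the chart $\vartheta(t)=\theta(t_0+t)$.

*The local limit.* Let $r\to0$ along a sequence, and let $\tau_j^r\to\tau_j$ with $\|\tau_j^r\|\le2$. We claim that
$$\frac{1-A_\beta(r\tau_1^r,\dots,r\tau_k^r)}r\to\int\!\!\int_{\mathbb R}e_{\gamma(b)}\,db\,\Lambda(d\zeta),\qquad\gamma(b)=\sum_j\beta_j\mathbf 1\{a^\top\tau_j>b\}.\tag{7}$$

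Two events are negligible. First, a hyperplane meeting $t_0+B_{3r}$ has area at least $cr^{d-1}$ in $t_0+B_{4r}$. So the probability that two hyperplanes meet $t_0+B_{3r}$ is at most $Cr^{1-d}\mu^{7r}(t_0+B_{4r})$, which is $o(r)$ by property 2.

Second, the probability that some hyperplane contains $t_0+r\tau_j^r$ is at most
$$Cr\,\mu_r\{\|\tau\|\le3,\ a^\top(\tau-\tau_j^r)=0\}.$$
This is $o(r)$ by property 1, since the set eventually lies in a compact slab of arbitrarily small limiting measure.

Choose a continuous radial function $\chi\ge0$, supported in $B_1$, that integrates to one on hyperplanes through the origin. Define $\gamma_r$ as in (7) with $\tau_j^r$ in place of $\tau_j$, and put
$$F_r(\tau,\zeta)=\chi(\tau-(a^\top\tau)a)\,e_{\gamma_r(a^\top\tau)}.$$
This function is bounded and vanishes for $\|\tau\|>\sqrt5$. Outside the two negligible events, either no hyperplane meets $t_0+B_{3r}$, or a single one splits the $k$ points between the decisions $x^+$ and $x^-$. In both cases,
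$$1-\int\prod_j\nu\big(\cdot\mid x^\star(u,\vartheta(r\tau_j^r))\big)^{\beta_j}=r^{1-d}\sum_{E\in\mathcal H(u)}\int_EF_r\Big(\frac{t-t_0}r,\zeta\Big)\,d\mathrm{area}(t).$$
Both sides are bounded by a constant for every $u$. Taking expectations gives $1-A_\beta=r\int F_r\,d\mu_r+o(r)$. The functions $F_r$ converge continuously off the sets $\{a^\top\tau=a^\top\tau_j\}$, which are null for $d\tau\otimes\Lambda$. Property 1 now proves (7).

*Growth and shift invariance.* The right side of (7) is unchanged when all the $\tau_j$ are shifted by the same vector. Since (7) holds along every convergent sequence of configurations, compactness gives (H3) with $\omega(r)=r$.

For two points, (7) gives, uniformly in unit vectors $\tau$,
$$r^{-1}H^2(\vartheta(r\tau),\theta^*)\to\int e_{1/2}\,|a^\top\tau|\,d\Lambda.$$
The same argument with $\iota\mathbf 1\{0<\gamma<1\}$ in place of $e_\gamma$ gives
$$r^{-1}\,\mathbb P_{\mathcal U}(\mathcal U(\vartheta(r\tau)))\to\int\iota\,|a^\top\tau|\,d\Lambda.$$
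The second limit is positive by (5), so the first is positive by property 3. The first limit is also continuous in $\tau$, which proves (H2). ∎

*Proof of (b).* Use the chart $\vartheta(t)=(\theta^*+t)/\|\theta^*+t\|$, with $t\perp\theta^*$. Abbreviate $x(z)=x(\mathcal X,z)$, and put
$$I_R(w)=\mathbb E\int_{B_R}\|x(z+w)-x(z)\|^2\,dz.$$
Invariance of $x(\cdot)$ under positive scaling gives $I_R(w)=R^nI_1(w/R)$.

*Separation.* The minimizer is unique for almost every $z$, and $x(\cdot)$ is continuous at such $z$. Since $M\theta$ has a conditional density, $\theta\mapsto P_\theta$ is $H$-continuous.

Suppose $P_\theta=P_{\theta'}$ with $\theta\ne\theta'$. If $\theta'\neq-\theta$, then $(M\theta,M\theta')$ has a positive conditional density, so $x(\cdot)$ is almost everywhere constant. If $\theta'=-\theta$, then $x(z)=x(-z)$ almost everywhere. Either conclusion forces $\mathcal X$ to be a singleton almost surely. Thus the model is injective, and compactness gives (H1).

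*Comparison with $\omega$.* The tail bound forces $\varrho\ge c$ somewhere in a fixed ball. The gradient bound then bounds $\varrho$ below on every bounded set. Hence, for $r=\|t\|\in(0,1]$, the pair $(z,w)=(M\theta^*,Mt/r)$ has a conditional density that is bounded below on bounded sets and is at most $Ce^{-c(\|z\|+\|w\|)}$. Also,
$$H^2(\vartheta(t),\theta^*)\asymp\mathbb E\|x(z+rw)-x(z)\|^2.$$
The upper bound on the density gives
$$H^2\le C\sum_{R=1}^\infty e^{-cR}\int_{B_R}I_R(rw)\,dw\le C\sum_{R=1}^\infty e^{-cR}R^{2n}\omega(r)\le C\omega(r).$$
In particular, $\omega>0$.

For $w_0,w\in B_r$, the triangle inequality gives $I_1(w_0)\le2I_1(w)+2I_2(w-w_0)$. Averaging over $w\in B_r$ and using the lower bound on the density, we obtain
$$\omega(r)\le C\int_{B_2}I_2(rw)\,dw\le CH^2.$$

*Growth.* Splitting a displacement into $k$ equal steps gives $\omega(kr)\le2^nk^2\omega(r)$ when $kr\le1$.

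For the lower bound, note that $\xi(z)=-x(z)$ is a subgradient of the convex function $\varphi(z)=\max_{x\in\mathcal X}(-z^\top x)$. Put $b=2\sqrt n\,r$ and
$$\Delta_j(z)=\xi_j(z+be_j)-\xi_j(z-be_j)\ge0.$$
The function $\psi(w)=\varphi(z+w)-\varphi(z)-\xi(z)^\top w$ is convex and nonnegative, and $\psi(\pm be_j)\le b\Delta_j(z)$. The convex hull of the points $\pm be_j$ contains $B_{2r}$, so $\psi\le b\max_j\Delta_j(z)$ on $B_{2r}$. Its subgradients on $B_r$ therefore have norm at most $(b/r)\max_j\Delta_j(z)$. One such subgradient at $w$ is $\xi(z+w)-\xi(z)$. It follows that
$$\omega(r)\le4n\sum_j\mathbb E\int_{B_1}\Delta_j^2.$$

Because the increments $\Delta_j$ are nonnegative,
$$\sum_{l=0}^{k-1}\Delta_j(z+(2l+1)be_j)^2\le\big(\xi_j(z+2kbe_j)-\xi_j(z)\big)^2.$$
Integrating over $z\in B_2$, with $2kb\le1$, gives $k\,\mathbb E\int_{B_1}\Delta_j^2\le2^n\omega(kb)$. Thus $k\,\omega(r)\le C\omega(2\sqrt n\,kr)\le C\omega(kr)$. Monotonicity of $\omega$ extends both growth bounds to real factors, proving (H2).

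*Shift invariance.* For nonnegative numbers $p_j$,
$$\sum_j\beta_jp_j-\prod_jp_j^{\beta_j}\le C_\beta\sum_{i,j}(\sqrt{p_i}-\sqrt{p_j})^2.$$
Indeed, both sides are homogeneous of degree one. On the simplex, the right side vanishes only at the center and has a nondegenerate Hessian there, while the left side vanishes there to second order. Integrating and using (H2) shows that $1-A_\beta(t_1,\dots,t_k)=O(\omega(r))$ for $t_j\in B_r$.

Now $1-A_\beta(t_1,\dots,t_k)$ is the expectation of a $[0,1]$-valued function of $\mathcal X$ and the vectors $M(\theta^*+t_j)$. Shifting all $t_j$ by $s$ replaces $M$ by $M(I+s\theta^{*\top})$. This map has determinant one, so it replaces the density $\varrho(M)$ by $\varrho(M(I-s\theta^{*\top}))$.

For $\|s\|\le r$ and $\|M\|\le r^{-1/4}$, the ratio of the two densities is $1+O(r^{1/2})$. Under both densities, the event $\|M\|>r^{-1/4}$ has probability $o(r^2)$. The shift therefore changes $A_\beta$ by $O(r^{1/2}\omega(r))+o(r^2)=o(\omega(r))$. This is (H3). ∎

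*Proof of (c).* Take as dominating measure the law of $(u,y)$ when $\tilde\theta$ is uniform. Under this law, $p_\theta=\mathbb E[p(\tilde\theta\mid\theta)\mid u,y]$, where the vMF density is taken relative to the uniform distribution. This function is bounded above and away from zero, and has bounded $\theta$-derivatives of every order. Taylor expansion gives, for $t_j\in B_r$,
$$1-A_\beta(t_1,\dots,t_k)=\tfrac14\sum_{i,j}\beta_i\beta_j(t_i-t_j)^\top\mathcal I\,(t_i-t_j)+O(r^3),\tag{8}$$
where $\mathcal I$ is the Fisher information. Conditions (H1)–(H3) follow, with $\omega(r)=r^2$, once we show that
$$H(\theta,\theta^*)\ge c\|\theta-\theta^*\|.\tag{9}$$

Let $v=(\theta-\theta^*)/\|\theta-\theta^*\|$. The reflection $\sigma$ in $v^\perp$ exchanges $\theta$ and $\theta^*$. Consider the bounded statistic $g(u,y)=(Mv)^\top y/(1+\|M\|)$, and put $F(z)=\mathbb E\,g(u,x^\star(u,z))$. Then
$$\mathbb E_{\theta^*}g-\mathbb E_\theta g=\int_{v^\top z>0}\big(p(z\mid\theta)-p(z\mid\theta^*)\big)\big(F(\sigma z)-F(z)\big)\,dz.$$
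The first factor is at least $c\|\theta-\theta^*\|\,v^\top z$. The second is nonnegative: add the optimality inequalities at $z$ and $\sigma z$, and use $z-\sigma z=2(v^\top z)v$.

By hypothesis,
$$W(z)=\mathbb E\,\frac{\max_{x\in\mathcal X}(Mz)^\top x-\min_{x\in\mathcal X}(Mz)^\top x}{1+\|M\|}$$
is a norm on $\mathbb R^h$. Optimality gives $F(z)\le F(v)+W(z-v)$ and $F(\sigma z)\ge F(-v)-W(\sigma z+v)$. Moreover, $F(-v)-F(v)=W(v)$ and $\|\sigma z+v\|=\|z-v\|$. So $F(\sigma z)-F(z)\ge c$ on a cap of fixed radius about $v$. Hence $\mathrm{TV}(P_\theta,P_{\theta^*})\ge c\|\theta-\theta^*\|$, which implies (9).

Finally, in (b) and (c), the gauge and all the bounds are uniform in $\theta^*$, and the charts may be taken to be rotations of one chart. Given any sequence of true parameters, rotate each to a fixed point. The proof of Proposition 1 applies unchanged to the resulting sequence of models, which gives uniformity. ∎

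**Remark 1 (Relationship to consistency).** Take $R=\epsilon/r_N\ge c\epsilon\sqrt N$ in conclusion (i). The Borel–Cantelli lemma then recovers CSY's almost sure consistency. None of the three cases assumes (A3).

**Remark 2 (Theorem 1 assumptions).** If (5) fails, there are parameters $\theta_m$ and sample sizes $N_m$ with $N_m\mathbb P_{\mathcal U}(\mathcal U(\theta_m))\le1/2$ and $N_m\|\theta_m-\theta^*\|\to\infty$. The sample laws at $\theta_m$ and $\theta^*$ are within total variation $1/2$, so no estimator attains the rate $1/N$ uniformly over these pairs.

Case (b) covers Gaussian decision noise with $M=M_0+\epsilon G$, where $M_0$ is bounded, $G$ is a standard Gaussian matrix independent of $(\mathcal X,M_0)$, and $\epsilon>0$ is arbitrary.

If the hypothesis of (c) fails for some $v$, reflection in $v^\perp$ preserves the law of the data, and the model is not identifiable. The hypothesis holds whenever $M=I$ and $\mathcal X$ is full-dimensional. Once (9) is known, case (c) is a regular parametric model in the classical sense.

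**Remark 3 (Failure of normality).** In case (a), property 1 shows that a hyperplane of some observed instance meets $t_0+B_{\eta/N}$ with probability $O(\eta)+o(1)$. Otherwise the likelihood is constant on that ball. Every limit density $f$ is therefore almost surely constant near zero, and is not Gaussian.

## 6. Examples and a Counterexample

**Example 1 (Intermediate rates).** In case (b), let $\mathcal X$ be the unit $\ell_q$ ball in $\mathbb R^n$, with $n\ge3$ and $2\le q<\infty$. Then
$$r_N\asymp\begin{cases}N^{-1/2},&q<3,\\(N\log N)^{-1/2},&q=3,\\N^{-(q-1)/(q+1)},&q>3.\end{cases}$$

To see this, put $\gamma=1/(q-1)$ and apply $S(a)=\operatorname{sign}(a)|a|^\gamma$ coordinatewise. Then $x(z)=-S(z)/\|S(z)\|_q$. The squared $L^2$ modulus of continuity of $S$ on an interval about zero is of order
$$m(r)=r^{1+2\gamma}+r^2\int_r^1a^{2\gamma-2}\,da.$$
Away from the origin, $x$ is a Lipschitz function of $S(z)$. By scaling, the shell $\|z\|\asymp2^{-j}\ge4r$ contributes $O(2^{-jn}m(2^jr))=O(2^{-j(n-2)}m(r))$ to (6). The remaining ball contributes $O(r^n)$. Thus $\omega\le Cm$.

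Conversely, $S(z_1)=S(z_2)x_1/x_2$ on a box where $z_1$ ranges over an interval about zero and $z_2$ is bounded away from zero. Shifting along $e_1$ gives $\omega\ge cm$. Solving $Nm(r)=1$ yields the stated rates.

**Example 2 (The designs simulated by CSY).** Their linear program intersects $[-1,1]^{20}$ with $w+\mathcal P$. Here $\|w\|_\infty\le0.72$, and $\mathcal P$ is an independent polyhedron with 75 constraints and a rotation-invariant law.

With positive probability $\mathcal P\subset B_{0.28}$, because 40 of its constraints can approximate a cube of half-side $0.03$. On this rotation-invariant event the box is redundant. The conditional probability that two directions give different decisions then depends only on their angle. It is nondecreasing because normal cones are convex, it is subadditive, and it equals one at angle $\pi$. It is therefore at least a constant times the angle. So (5) holds everywhere, and case (a) applies at almost every $\theta^*$.

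For their ellipsoidal regions, $x^\star(u,\cdot)$ is smooth and bi-Lipschitz uniformly in $u$. Gaussian noise then gives (8) and (9), so Proposition 1 applies with rate $N^{-1/2}$. Case (c) covers both designs under objective-space error.

**Proposition 2 (The consistency assumptions do not suffice).** *Let $\epsilon_N\to0$ be any positive sequence. There is a planar linear program with Gaussian decision noise and uniform prior for which the following holds at almost every $\theta^*$. Assumptions (A1)–(A4) are satisfied, but along a subsequence,*
$$\mathbb E\,\Pi_N(\|\theta-\theta^*\|\le\epsilon_N)\to0\quad\text{and}\quad\mathbb P(\theta^*\in C_{1-\alpha})\to0\quad\text{for every }\alpha\in(0,1).$$

*Proof.* Let $M=I$ and $\theta=(\cos2\pi t,\sin2\pi t)$. Draw a level $k\ge1$ with probability proportional to a weight $w_k>0$. Let $\mathcal X$ be a centered unit square rotated by a uniformly chosen multiple of $2\pi4^{-k}$.

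The decisions at levels up to $k$ are constant on the open cells of the grid $4^{-k}\mathbb Z$, and they distinguish any two cells. Hence (A1)–(A4) hold whenever $t^*$ lies on none of the grids.

Choose the weights inductively. Given $w_1,\dots,w_k$, consider the model restricted to these levels. It has finitely many distinct cell laws, and its posterior is uniform within each cell. Choose $N_k>N_{k-1}$ so large that $\epsilon_{N_k}\le4^{-k}/k$ and, for every true cell, the posterior mass outside that cell is at most $4^{-5k}$ with probability at least $1-1/k$. Require the later weights to be so small that all $N_k$ covariates have level at most $k$ with probability at least $1-1/k$.

With probability at least $1-2/k$, the posterior at time $N_k$ is then uniform on the true cell, up to mass $4^{-5k}$. This proves the first limit.

Almost every $t^*$ has arbitrarily long runs of zeros in base four. Along a subsequence of $k$, its relative position in its cell therefore tends to zero. Apply Lemma 2 with scale $4^{-k}$ and $f$ uniform on $[0,1]$. It gives $U_{N_k}(\theta^*)\to U(f)=1$ in probability, and (1) proves the second limit. ∎

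## 7. Conclusions

In the three settings of Theorem 1, the Bayesian IO posterior contracts at a rate that no estimator can improve locally uniformly, and CSY's credible region has asymptotically exact coverage. The rate ranges from $1/N$ to $N^{-1/2}$, according to the error process and the geometry of the feasible region.

The results concern the exact posterior, with fixed dimension and known noise parameters. They do not cover Monte Carlo error, or the plug-in approximation that CSY's second algorithm makes on polytopes. The polyhedral result excludes a null set of parameters, and so does not certify any one prescribed parameter.
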